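# Multilevel Optimal Transport: A Short Proof of the Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity bounds of Liu, Yin, Li and Chow for the multilevel computation of the Wasserstein-1 distance. Their algorithms stop at the first small residual, so it is enough to bound the sum of the residuals. No convergence theorem, monotonicity of the residuals or last-iterate rate is needed. One argument covers all four algorithms, under slightly weaker hypotheses than the original ones.

## 1. Introduction

The Wasserstein-1 distance is the least cost of moving one probability distribution onto another when displacement is measured by a norm. It is used in image retrieval [16] and machine learning [2]. On a grid, it is conveniently computed from Beckmann's minimal flux problem [3].

Li et al. [10] and Jacobs et al. [9] solved this problem by two forms of the Chambolle–Pock method [5]. Liu, Yin, Li and Chow [11] combined both with the cascadic strategy of Bornemann and Deuflhard [4] and bounded the resulting costs. Richardson et al. [14] and Ardestani-Jaafari et al. [1] later analyzed the cost of successive warm starts in other settings. Guerra and Valkonen [7] studied primal-dual methods with coarse-grid corrections. We know of no proof of the bounds of [11] other than the original one.

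**Motivations and our contributions.** The analysis in [11] imports three facts from the theory of the proximal point algorithm: the iterates converge, the residuals decrease, and the $k$th residual is $O(1/k)$. We prove Theorems 4.2, 4.3, 4.5 and 4.6 of [11] as one theorem, with two simplifications.

- If a run stops at iteration $K$, its first $K$ residuals are all at least $\varepsilon$. Hence $K\varepsilon$ is at most their sum, which telescopes. This replaces the imported theory. It also closes a gap: for the second algorithm, the residuals defined in [11] need not decrease from a general starting point (Appendix B).
- We interpolate one coordinate at a time. A scalar inequality then replaces the count of the faces of a hypercube in [11, Appendix A]. The interpolation cost also drops from $O(d2^dh^{-d})$ to $O(dh^{-d})$.

The inequality that we telescope is classical. See Rockafellar [15] for the proximal point algorithm, Chambolle and Pock [5] and He and Yuan [8] for primal-dual methods, and Lu and Yang [12] for a short treatment. It is only the first step towards the rate used in [11], and we prove it in full. The triangle inequality between levels and the final geometric sum follow [11].

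Sections 2 and 3 describe the problem and the algorithms. Section 4 contains the theorem and its proof. Appendix A proves the interpolation bound. Appendix B discusses the existence of good tolerances and is not used in the proof of the theorem.

## 2. Problem description

Let $1/h$ be a positive integer and $\Omega^h=\{0,h,\dots,1\}^d$. Scalar and vector fields on $\Omega^h$ carry the inner product
$$\langle a,b\rangle=h^d\sum_{x\in\Omega^h}a(x)\cdot b(x).$$
The norm $\|\cdot\|$, distances, adjoints and convex conjugates all refer to it. For pairs, $\|(a,b)\|^2=\|a\|^2+\|b\|^2$.

Let $\rho_h=\rho_h^0-\rho_h^1$ be the difference of two distributions on $\Omega^h$, and let $1\le p\le\infty$. The discrete Wasserstein-1 distance is the optimal value of
$$\min_{m:\Omega^h\to\mathbb R^d} f(m):=h^d\sum_{x\in\Omega^h}\|m(x)\|_p\quad\text{subject to}\quad A_hm=\rho_h. \tag{2.1}$$
Here $A_h$ is the discrete divergence,
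$$(A_hm)(x)=\frac1h\sum_{i=1}^d\big(m_i(x)-m_i(x-he_i)\big),$$
in which $m_i$ is read as $0$ at points whose $i$th coordinate is $-h$ or $1$. The triangle and Cauchy–Schwarz inequalities give
$$\|A_hm\|\le\frac2h\sum_{i=1}^d\|m_i\|\le\frac{2\sqrt d}{h}\|m\|. \tag{2.2}$$

## 3. Algorithm description

This section recalls the algorithms of [11], with the step sizes analyzed there. For any sequence we write $\Delta a^k=a^{k+1}-a^k$.

For a proper closed convex function $F$, let $\operatorname{prox}_F(x)$ be the minimizer of $F(y)+\frac12\|y-x\|^2$. Thus $y=\operatorname{prox}_F(x)$ exactly when $x-y\in\partial F(y)$. If also $y'=\operatorname{prox}_F(x')$, adding the two subgradient inequalities gives
$$\big\langle (x-x')-(y-y'),\,y-y'\big\rangle\ge0. \tag{3.1}$$
In particular, $\operatorname{prox}_F$ is $1$-Lipschitz.

### 3.1. Two algorithms for (2.1)

**Algorithm 1 (Li et al. [10]).** The variable is $z=(m,\phi)$, where $\phi$ is a scalar field. The solution set $Z_h$ consists of the saddle points of $f(m)+\langle\phi,A_hm-\rho_h\rangle$. With $\mu=1/(2\|A_h\|)$, the iteration and its residual are
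$$
\begin{aligned}
m^{k+1}&=\operatorname{prox}_{\mu f}(m^k-\mu A_h^*\phi^k),\\
\phi^{k+1}&=\phi^k+\mu\big(A_h(2m^{k+1}-m^k)-\rho_h\big),\\
R^k&=\mu^{-1}\|\Delta z^k\|^2-2\langle\Delta\phi^k,A_h\Delta m^k\rangle.
\end{aligned}
$$

**Algorithm 2 (Jacobs et al. [9]).** The variable is $z=(m,\varphi)$, where $\varphi$ is a vector field. Let $\iota$ be the convex indicator function of $\{m:A_hm=\rho_h\}$, and let $\Pi=\operatorname{prox}_\iota$ be the projection onto this set. The solution set $Z_h$ consists of the saddle points of $\iota(m)+\langle\varphi,m\rangle-f^*(\varphi)$. With the usual convention $\varphi^{-1}=\varphi^0$, the iteration and its residual are
$$
\begin{aligned}
m^{k+1}&=\Pi\big(m^k-\tfrac12(2\varphi^k-\varphi^{k-1})\big),\\
\varphi^{k+1}&=\operatorname{prox}_{f^*/2}\big(\varphi^k+\tfrac12m^{k+1}\big),\\
R^k&=2\|\Delta z^k\|^2+2\langle\Delta\varphi^k,\Delta m^k\rangle.
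\end{aligned}
$$
This residual is called $G_h^k$ in [11]. It satisfies
$$\|\Delta z^k\|^2\le R^k\le3\|\Delta z^k\|^2. \tag{3.2}$$

Given a tolerance $\varepsilon>0$, either algorithm returns $z^K$. The number of iterations $K$ is the least $k\ge0$ with $R^k<\varepsilon$.

### 3.2. Multilevel initialization

Let $h_l=2^{L-l}h$ for $1\le l\le L$. Algorithms 1M and 2M run Algorithms 1 and 2, respectively, on $\Omega^{h_1},\dots,\Omega^{h_L}$ in turn. Level $l$ uses a tolerance $\varepsilon_l>0$ and returns $z_l^{K_l}$. The starting points are
$$z_1^0=0,\qquad z_l^0=Pz_{l-1}^{K_{l-1}}\quad(l\ge2),$$
where $P$ is the following linear interpolation.

### 3.3. Cross-level interpolation

Each scalar component is refined in $d$ passes, one for each direction. Pass $i$ inserts a new value between every two consecutive values $a_j,a_{j+1}$ on each grid line in direction $i$. The new value is $a_j$ for the $i$th component of a vector field, and $(a_j+a_{j+1})/2$ otherwise.

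Composing the passes gives formulas (3.10) and (3.11) of [11]. Nearest-neighbor ties go to the left, as in the explicit formulas there. The next lemma is proved in Appendix A.

**Lemma 3.1.** *We have $\|Pz\|\le\|z\|$ for every $z$. Computing $Pz$ takes $O(1)$ operations per entry.*

## 4. Analysis of computational costs

We treat both pairs of algorithms together, using the following notation. Logarithms are to base $2$.

| | $\kappa$ | $\lambda_h$ | $W_h$ |
|---|---|---|---|
| Algorithms 1, 1M | $1$ | $\sqrt d/h$ | $dh^{-d}$ |
| Algorithms 2, 2M | $0$ | $1$ | $dh^{-d}\log(2/h)$ |

Costs are counted as in [11]. The dimension is fixed, a grid counts as $O(h^{-d})$ nodes, and the cost of a run is that of its iterations and interpolations. Constants in $O(\cdot)$ do not depend on $h$, $l$, $L$ or the tolerances.

Iteration counts below hold for every $p$. Costs are stated, as in [11], for $p\in\{1,2,\infty\}$, where one iteration costs $O(W_h)$. Indeed, the difference operators and pointwise proximal maps take $O(d)$ operations per node; for $p=\infty$ one uses linear-time projection onto an $\ell_1$ ball [6]. The projection $\Pi$ adds one Poisson solve by FFT [9].

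### 4.1. Assumptions

Fix constants $C,r>0$ independent of the grids.

**Assumption 1.** On every level, $Z_{h_l}\ne\emptyset$ and $\operatorname{dist}(0,Z_{h_l})^2\le C$.

**Assumption 2.** For $l<L$ and every $z^*\in Z_{h_l}$, we have $\operatorname{dist}(Pz^*,Z_{h_{l+1}})^2\le Ch_l^r$.

We call the tolerances $\{\varepsilon_l\}$ *good* if the outputs on the levels $l<L$ satisfy
$$\operatorname{dist}(z_l^{K_l},Z_{h_l})^2\le Ch_l^r. \tag{4.1}$$

The hypotheses of [11] imply ours, with $C$ the largest of the constants there. Their Assumptions 1 and 3 bound every solution, whereas we need only one bounded solution. Their Assumptions 2 and 4 give our Assumption 2; the exponent is called $\nu$ for Algorithm 2M. Finally, their tolerance sets $\mathcal T_{\rm 1M}$ and $\mathcal T_{\rm 2M}$ are defined by thresholds chosen precisely to force (4.1) on all levels. Every member of those sets is therefore good.

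### 4.2. Analysis of Algorithms 1, 2, 1M and 2M

The following lemma is all that we need to know about a run on one grid.

**Lemma 4.1.** *Suppose $Z_h\neq\emptyset$. For Algorithm 1 or 2, any starting point $z^0$ and any $\varepsilon>0$,*
$$K\varepsilon\le\sum_{k\ge0}R^k\le72\,\lambda_h\operatorname{dist}(z^0,Z_h)^2 .$$

*Proof.* The residuals are nonnegative, and $R^k\ge\varepsilon$ for $k<K$. This gives the first inequality. For the second, fix any $z^*\in Z_h$ and put $D=\|z^0-z^*\|$.

**Step 1: A telescoping inequality.** Let $F,G$ be proper closed convex functions, and let $B$ be linear with $\|B\|\le\frac12$. Define $T(u,v)=(u^+,v^+)$ by
$$u^+=\operatorname{prox}_F(u-B^*v),\qquad v^+=\operatorname{prox}_G\big(v+B(2u^+-u)\big).$$
A point is fixed by $T$ exactly when $-B^*v\in\partial F(u)$ and $Bu\in\partial G(v)$, that is, when it is a saddle point of $F(u)+\langle Bu,v\rangle-G(v)$. Put
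$$\langle(a,b),(a',b')\rangle_B=\langle a,a'\rangle+\langle b,b'\rangle-\langle Ba,b'\rangle-\langle Ba',b\rangle.$$
Since $\|B\|\le\frac12$, we have $\frac12\|e\|^2\le\|e\|_B^2\le\frac32\|e\|^2$ for every pair $e$.

Let $w^*$ be a fixed point. Write $w-w^*=(a,b)$ and $Tw-w^*=(a^+,b^+)$. Applying (3.1) to the two proximal maps gives
$$\langle a-B^*b-a^+,\,a^+\rangle\ge0,\qquad\langle b+B(2a^+-a)-b^+,\,b^+\rangle\ge0.$$
Their sum is $\langle w-Tw,\,Tw-w^*\rangle_B\ge0$. Equivalently,
$$\|Tw-w\|_B^2\le\|w-w^*\|_B^2-\|Tw-w^*\|_B^2. \tag{4.2}$$
Summing along an orbit $w^{k+1}=Tw^k$ yields
$$\frac12\sum_{k\ge0}\|\Delta w^k\|^2\le\sum_{k\ge0}\|\Delta w^k\|_B^2\le\frac32\|w^0-w^*\|^2. \tag{4.3}$$

**Step 2: Algorithm 1.** Take $F=\mu f$, $G=\mu\langle\rho_h,\cdot\rangle$ and $B=\mu A_h$. Then $w^k=z^k$ is an orbit of $T$, the point $z^*$ is fixed, and $R^k=\mu^{-1}\|\Delta w^k\|_B^2$. By (2.2), $\mu^{-1}\le4\lambda_h$. So (4.3) gives $\sum_kR^k\le6\lambda_hD^2$.

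**Step 3: Algorithm 2.** Take $F=\frac12f^*$, $G=\iota$ and $B=-\frac12I$. Then $w^k=(\varphi^k,m^{k+1})$ is an orbit of $T$, and $(\varphi^*,m^*)$ is fixed. (This index shift between the two forms of the method is standard; cf. [17, Section 6.2].) Since $\Pi$ is $1$-Lipschitz,
$$\|m^1-m^*\|=\big\|\Pi(m^0-\tfrac12\varphi^0)-\Pi(m^*-\tfrac12\varphi^*)\big\|\le2D.$$
Hence $\|\Delta m^0\|^2\le9D^2$ and $\|w^0-w^*\|^2\le5D^2$. By (3.2) and (4.3),
$$\sum_kR^k\le3\sum_k\|\Delta z^k\|^2=3\Big(\|\Delta m^0\|^2+\sum_k\|\Delta w^k\|^2\Big)\le3(9+15)D^2=72D^2.$$

Taking the infimum over $z^*$ finishes the proof. ∎

**Theorem 4.2.** *Under Assumptions 1 and 2, the following hold.*

1. *For every $\varepsilon>0$, Algorithm 1 or 2 started at $0$ takes $O(\lambda_h/\varepsilon)$ iterations and costs $O(\lambda_hW_h/\varepsilon)$.*
2. *With good tolerances, Algorithm 1M or 2M takes $K_l=O(\lambda_{h_l}h_l^r/\varepsilon_l)$ iterations on each level $l\ge2$.*
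3. *Suppose also that $L=1+\log(1/h)$ and $\varepsilon_l=\varepsilon_L(h_l/h)^\alpha$ for a fixed $\alpha\in\mathbb R$. Put $\beta=\alpha+d+\kappa-r$. Then Algorithm 1M or 2M costs*
$$O\Big(\frac{\lambda_hW_hh^r}{\varepsilon_L}\,S\Big)+O(dh^{-d}),\qquad
S=\begin{cases}1,&\beta>0,\\ \log(2/h),&\beta=0,\\ h^{\beta},&\beta<0.\end{cases}$$

Thus the warm start gains a factor $h^r$ in the bound on the finest grid, and $S$ accounts for the iterations on the coarser grids.

*Proof.* Part 1 follows from Lemma 4.1 and Assumption 1.

**Step 1: Iterations on level $l$.** Let $l\ge2$ and $z^*\in Z_{h_{l-1}}$. By Lemma 3.1 and Assumption 2,
$$\operatorname{dist}(z_l^0,Z_{h_l})\le\big\|z_{l-1}^{K_{l-1}}-z^*\big\|+\sqrt{Ch_{l-1}^r}.$$
Take the infimum over $z^*$ and use (4.1). Since $h_{l-1}=2h_l$, we get
$$\operatorname{dist}(z_l^0,Z_{h_l})^2\le2^{r+2}Ch_l^r. \tag{4.4}$$
Lemma 4.1 now gives part 2.

**Step 2: Summing over the levels.** In part 3 we have $h_1=1$. By Assumption 1, (4.4) and the bound on $K_l$ therefore hold for $l=1$ as well. With $j=L-l$,
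$$h_l=2^jh,\qquad\varepsilon_l=2^{j\alpha}\varepsilon_L,\qquad\lambda_{h_l}=2^{-j\kappa}\lambda_h,\qquad W_{h_l}\le2^{-jd}W_h.$$
Consequently,
$$\sum_{l=1}^LK_lW_{h_l}=O\Big(\frac{\lambda_hW_hh^r}{\varepsilon_L}\sum_{j=0}^{L-1}2^{-j\beta}\Big).$$
The geometric sum is $O(S)$ because $2^{L-1}=1/h$. By Lemma 3.1, the interpolations cost $O\big(\sum_ldh_l^{-d}\big)=O(dh^{-d})$. ∎

### 4.3. Summary of complexities

Substituting $\kappa$, $\lambda_h$ and $W_h$ gives the orders in Table 1 as $h\to0$. These are the conclusions of Theorems 4.2, 4.3, 4.5 and 4.6 of [11].

**Table 1.** *The bounds of Theorem 4.2, with $\nu$ written for $r$ in the last column. Each of the last three rows has the additional term $O(dh^{-d})$.*

| | Algorithms 1, 1M | Algorithms 2, 2M |
|---|---|---|
| Single-level iterations | $\sqrt d\,h^{-1}/\varepsilon$ | $1/\varepsilon$ |
| Single-level cost | $d^{3/2}h^{-d-1}/\varepsilon$ | $dh^{-d}\log(1/h)/\varepsilon$ |
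| Iterations on level $l\ge2$ | $\sqrt d\,h_l^{r-1}/\varepsilon_l$ | $h_l^\nu/\varepsilon_l$ |
| Critical exponent $\alpha_0$ | $r-d-1$ | $\nu-d$ |
| Multilevel cost, $\alpha>\alpha_0$ | $d^{3/2}h^{r-d-1}/\varepsilon_L$ | $dh^{\nu-d}\log(1/h)/\varepsilon_L$ |
| Multilevel cost, $\alpha=\alpha_0$ | $d^{3/2}h^{r-d-1}\log(1/h)/\varepsilon_L$ | $dh^{\nu-d}\log^2(1/h)/\varepsilon_L$ |
| Multilevel cost, $\alpha<\alpha_0$ | $d^{3/2}h^{\alpha}/\varepsilon_L$ | $dh^{\alpha}\log(1/h)/\varepsilon_L$ |

The count of [11] leaves out the step that evaluates the last residual on each level. It also leaves out the Poisson solve that recovers the potential from $\varphi$. Including both adds $O(W_h)$. This term is always absorbed for Algorithm 1M. It is absorbed for Algorithm 2M when $\varepsilon_L=O(h^\nu)$, and for Algorithms 1 and 2 when $\varepsilon=O(1)$.

## 5. Conclusion

The complexity bounds of [11] follow from one telescoping inequality, a one-dimensional interpolation bound and a geometric sum. The single-level bounds need no accuracy condition on the tolerance, and the multilevel bounds need none on the finest level. As in [11], the assumptions on the solution sets remain hypotheses.

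## Appendix A. The proof of Lemma 3.1

Consider a grid line with values $a_0,\dots,a_n$. The square of the value inserted after $a_j$ is either $a_j^2$ or
$$\Big(\frac{a_j+a_{j+1}}2\Big)^2\le\frac{a_j^2+a_{j+1}^2}2,$$
and the same rule is used along the whole line. So each pass at most doubles the sum of squares. The $d$ passes multiply it by at most $2^d$, while the weight in the norm is divided by $2^d$. Each new entry is computed once, from at most two others. ∎

## Appendix B. Good stopping tolerances

This appendix replaces Lemmas 4.1 and 4.4 of [11]. Call an iterate on level $l$ *inaccurate* if its squared distance to $Z_{h_l}$ exceeds $Ch_l^r$.

**Proposition B.1.** *Fix the grids and a level $l\le L$, and suppose that the solution sets are nonempty. There is a threshold $\bar\varepsilon_l$ such that $0<\varepsilon_l\le\bar\varepsilon_l$ implies (4.1), with the following properties.*

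1. *For Algorithm 1M, it is positive and independent of the other tolerances.*
2. *For Algorithm 2M, it depends on the earlier tolerances. It is positive unless some inaccurate iterate has residual exactly $0$.*
3. *For Algorithm 2M with the stopping test $R^k+R^{k+1}<\varepsilon_l$, it is positive and independent of the other tolerances.*

*Proof.* Use $T$ and $w^k$ from the proof of Lemma 4.1. By (4.2), $\|w^k-w^*\|\le\sqrt3\,\|w^0-w^*\|$. Induction over the levels then puts all $w^k$ on level $l$ in a closed ball that does not depend on the tolerances.

Fix $\delta>0$. The points of this ball at distance at least $\delta$ from the fixed points of $T$ form a compact set. On it, the continuous function $\|Tw-w\|$ is positive, and hence bounded away from $0$. So $w^k$ is within $\delta$ of a fixed point whenever $\|\Delta w^k\|$ is below a positive constant independent of the tolerances.

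For Algorithm 1M, $\|\Delta w^k\|^2\le2\mu R^k$, which proves part 1. For Algorithm 2M, (3.2) gives
$$\|\Delta w^k\|^2+\|\Delta m^k\|^2\le R^k+R^{k+1}.$$
So $z^k$ is close to $Z_{h_l}$ when the right side is small, which proves part 3. Since $R^k\to0$ by Lemma 4.1, this also shows that only finitely many iterates are inaccurate. For part 2, let $\bar\varepsilon_l$ be the least of their residuals, or $+\infty$ if there are none. ∎

A test on two consecutive residuals, as in part 3, also appears in [13]. It gives $K\varepsilon\le2\sum_kR^k$, so Theorem 4.2 holds for it too.

**Example B.2.** The residual of Algorithm 2 can vanish at a non-solution and then increase. Take $d=2$, $h=1$ and $p=1$. List fields by their values on the four edges of the square, oriented around the cycle, and set the remaining entries to $0$. Let
$$m^0=(1,1,1,0),\qquad\rho_h=A_hm^0,\qquad\varphi^0=(3,1,1,-1).$$
The $m$-update subtracts half the mean of $2\varphi^k-\varphi^{k-1}$ from each edge. The $\varphi$-update clips $\varphi^k+\frac12m^{k+1}$ to $[-1,1]$. Therefore
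$$m^1=m^2=\tfrac12(1,1,1,-1),\qquad\varphi^1=\varphi^2=(1,1,1,-1),\qquad m^3=\tfrac14(1,1,1,-3),$$
and $R^1=0<R^2$. Hence the monotonicity argument of [11] does not carry over to Algorithm 2 as written, and this is why part 2 has an exception. Lemma 4.1 and Theorem 4.2 are unaffected.
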